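\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}

\title{A Counting Proof for Secure Aggregation\\ with an Oblivious Server}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In secure aggregation with an oblivious server, each of $K \geq 2$ users sends one message to a server and receives one reply. Every user must learn the sum of the inputs and nothing more, while the server must learn nothing. For uniform inputs, zero error and perfect security, Sun found the optimal costs per sum symbol: $1$ symbol for each message, $2$ symbols for each user's key ($K$ if any set of users may drop out), and $K$ symbols for all keys together. We give a short, self-contained proof of these results. The entropy calculations of the original converse are replaced by two counting steps. Fixing the keys gives both message bounds, and fixing the messages gives all the key bounds. The proof covers every input distribution of full support, uniform or not.
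\end{abstract}

\section{Introduction}
Secure aggregation \cite{Bonawitz, ZS_Dropout, ZS_Sum} is the task of adding up private inputs $W_1, \dots, W_K$, held by $K$ users, without exposing more than their sum $S$. In the variant introduced by Sun \cite{Sun}, the sum goes to the users and is hidden from the server that connects them. User $k$ uses a key $Z_k$, derived from a source key $Z_\Sigma$, to encode its input as a message $X_k$. It then decodes $S$ from the server's reply $Y_k$.

Sun determined the optimal message and key sizes, with and without user dropouts. The optimal protocols are one-time pads, so the work lies in the converse. That converse consists of two lemmas and a separate entropy calculation for each of five bounds \cite[(16)--(47), (59)--(71)]{Sun}, with the bound of $2$ on the individual key rate singled out as the hardest. We know of no other proof of these results. Later converses for neighboring models, such as \cite{Zhang, Sun_Interactive}, also proceed by entropy inequalities.

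This note proves the converse by counting values (see Fig.~\ref{fig:proof}). One chain of functions passes through both a user's message and a reply, and so bounds the two at once. The same chain shows that each encoder can be inverted. Consequently, when the messages are held fixed, a user's key alone determines its input and its output, and every key bound can be read off. No information inequality is used, and no bound on the joint size of the messages is needed.

\begin{figure}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
Held fixed & Resulting functions & Size per sum symbol \\ \hline
all keys, all inputs but $W_k$ & $W_k \to X_k \to Y_j \to S$ \ ($j \neq k$) & $X_k$, $Y_j$: at least $1$ \\ \hline
all messages & $Z_k \to (W_k, S)$ & $Z_k$: at least $2$ \\
 & $Z_\Sigma \to (W_1, \dots, W_K)$ & $Z_\Sigma$: at least $K$ \\
 & $Z_k \to (W_1, \dots, W_K)$ with dropouts & $Z_k$: at least $K$
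\end{tabular}
\caption{The two steps of the converse. An arrow $A \to B$ means that $B$ is a function of $A$.}
\label{fig:proof}
\end{figure}

Both steps have precedents. Fixing a ciphertext and counting the keys compatible with it is Shannon's argument for perfect ciphers \cite[p.~681]{Shannon}, and Sun already relates the key bounds to Shannon's theorem. Invertibility of the encoders appears in entropy form in \cite[Lemma 1]{Sun}, which builds on \cite[Lemma 1]{ZS_Sum}. Versions for interactive protocols are \cite[Lemma 3]{DPP} and \cite[Lemma 1]{Sun_Interactive}. Bounds that hold for all input distributions of full support are known for ciphers \cite{Ho} and for three-party computation \cite{DPP}. We invoke none of these results. The model, the rate regions and the protocols below are Sun's, and our contribution is the shorter converse.

\section{Problem Statement}
\subsection{Oblivious Server without User Dropouts}\label{sec:model}
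Fix $K \geq 2$ and a finite field $\mathbb{F}_q$, and let $[K] = \{1, \dots, K\}$. User $k$ has an input $W_k \in \mathbb{F}_q^L$ and a key $Z_k \in \mathbb{F}_q^{L_Z}$. Write $W = (W_k)_{k \in [K]}$, $Z = (Z_k)_{k \in [K]}$ and $S = \sum_{k \in [K]} W_k$. The tuple $Z$ is a function of a source key $Z_\Sigma \in \mathbb{F}_q^{L_{Z_\Sigma}}$. For each $L \geq 1$ a distribution of $W$ is given, and we assume that
\begin{equation}
W \text{ is independent of } Z, \qquad \Pr(W = w) > 0 \ \text{ for all } w \in (\mathbb{F}_q^L)^K. \label{ind}
\end{equation}
The setting of \cite{Sun} is the case of uniform $W$.

We discard outcomes of probability zero, so a variable \emph{takes} a value only if it does so with positive probability. A constraint written $H(B | A) = 0$ in \cite{Sun} then says exactly that $B$ is a function of $A$, and we state it in that form.

User $k$ sends $X_k \in \mathbb{F}_q^{L_X}$. The server sees $X = (X_k)_{k \in [K]}$ and returns $Y_k \in \mathbb{F}_q^{L_Y}$ to User $k$. A scheme consists of the keys and of functions $f_k, g_k, d_k$ such that, for all $k \in [K]$,
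\begin{align}
\text{[User Message]} \quad & X_k = f_k(W_k, Z_k), \label{up} \\
\text{[Server Message]} \quad & Y_k = g_k(X), \label{down} \\
\text{[Correctness]} \quad & S = d_k(Y_k, W_k, Z_k), \label{corr} \\
\text{[Server Security]} \quad & W \text{ is independent of } X, \label{server} \\
\text{[User Security]} \quad & W \text{ is independent of } Y_k \text{ given } (S, W_k, Z_k). \label{user}
\end{align}
The rates of the scheme are
\[
(R_X, R_Y, R_Z, R_{Z_\Sigma}) = \frac{1}{L}\,(L_X, L_Y, L_Z, L_{Z_\Sigma}).
\]
The optimal rate region $\mathcal{R}^*$ is the closure of the set of tuples that are, in every coordinate, at least the rates of some scheme.

\subsection{Oblivious Server with User Dropouts}\label{sec:model_drop}
Here (\ref{ind}), (\ref{up}) and (\ref{server}) remain in force, but after the messages $X_k$ are formed, only a set $\mathcal{U} \subseteq [K]$ of users survives. These users are told $\mathcal{U}$ and want $S_\mathcal{U} = \sum_{u \in \mathcal{U}} W_u$. In place of (\ref{down}), (\ref{corr}) and (\ref{user}), we require for every $\mathcal{U}$ and every $k \in \mathcal{U}$ a reply $Y_k^\mathcal{U} \in \mathbb{F}_q^{L_Y}$ with
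\begin{align}
\text{[Server Message]} \quad & Y_k^\mathcal{U} = g_k^\mathcal{U}\big((X_u)_{u \in \mathcal{U}}\big), \label{down_drop} \\
\text{[Correctness]} \quad & S_\mathcal{U} = d_k^\mathcal{U}(Y_k^\mathcal{U}, W_k, Z_k), \label{corr_drop} \\
\text{[User Security]} \quad & W \text{ is independent of } Y_k^\mathcal{U} \text{ given } (S_\mathcal{U}, W_k, Z_k). \label{user_drop}
\end{align}
Rates and $\mathcal{R}^*$ are defined as before.

\section{Results}
For uniform inputs, the following are Theorems 1 and 2 of \cite{Sun}.

\begin{theorem}\label{thm:main}
In the model of Section \ref{sec:model} ($K \geq 2$ users, inputs of full support, no dropouts),
\[
\mathcal{R}^* = \left\{ (R_X, R_Y, R_Z, R_{Z_\Sigma}) : R_X \geq 1,\ R_Y \geq 1,\ R_Z \geq 2,\ R_{Z_\Sigma} \geq K \right\}.
\]
\end{theorem}

\begin{theorem}\label{thm:drop}
In the model of Section \ref{sec:model_drop} ($K \geq 2$ users, inputs of full support, arbitrary dropouts),
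\[
\mathcal{R}^* = \left\{ (R_X, R_Y, R_Z, R_{Z_\Sigma}) : R_X \geq 1,\ R_Y \geq 1,\ R_Z \geq K,\ R_{Z_\Sigma} \geq K \right\}.
\]
\end{theorem}

The key bounds share one explanation: a key must be as large as whatever the server would learn by stealing it. A user's key would reveal that user's input and the sum, which makes $2$ symbols. The source key would reveal all $K$ inputs. With dropouts, a single user's key would also reveal all $K$ inputs, since the server can compute its reply for every surviving set.

For each theorem it suffices to show that every scheme obeys the four inequalities and that one scheme meets them all with equality.

\section{Proof of Theorem \ref{thm:main}}
\subsection{Converse}\label{sec:converse}
We count using the fact that a function of a variable takes no more values than the variable does.

\medskip
\emph{Proof of $R_X \geq 1$ and $R_Y \geq 1$ (fix the keys):} Take any user $k$ and another user $j$. Condition on any value taken by $Z$ and on any values of the inputs other than $W_k$. By (\ref{ind}), $W_k$ still takes all $q^L$ values. The keys, the input $W_j$ and the messages $X_u$ with $u \neq k$ are now constants, so each term of the chain
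\begin{equation}
W_k \ \xrightarrow{(\ref{up})} \ X_k \ \xrightarrow{(\ref{down})} \ Y_j \ \xrightarrow{(\ref{corr})} \ S = W_k + \text{constant} \label{chain}
\end{equation}
is a function of the term before it. The composite map is one-to-one, so $X_k$ and $Y_j$ each take $q^L$ values. Hence $L_X \geq L$ and $L_Y \geq L$. \qed

\medskip
In particular, the first arrow $f_k(\cdot, z_k)$ is one-to-one for every value $z_k$ taken by $Z_k$. So, with no conditioning,
\begin{equation}
W_k \text{ is a function of } (X_k, Z_k), \quad \text{for all } k \in [K]. \label{inv}
\end{equation}

\emph{Proof of $R_Z \geq 2$ and $R_{Z_\Sigma} \geq K$ (fix the messages):} This time, condition only on a value taken by $X$. By (\ref{server}), $W$ still takes all $q^{KL}$ values, and so, as $K \geq 2$, the pair $(W_k, S)$ takes all $q^{2L}$ values. Every $X_k$ and $Y_k$ is now a constant. Thus $Z_k$ determines $W_k$ by (\ref{inv}), and then $S$ by (\ref{corr}). This gives functions
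\begin{equation}
Z_k \ \longrightarrow \ (W_k, S), \qquad\qquad Z_\Sigma \ \longrightarrow \ Z \ \longrightarrow \ W. \label{keys}
\end{equation}
Hence $L_Z \geq 2L$ and $L_{Z_\Sigma} \geq KL$. \qed

\subsection{Achievability}\label{sec:ach}
We use Sun's protocol. Let $L = 1$, let $N = (N_1, \dots, N_K)$ be uniform on $\mathbb{F}_q^K$ and independent of $W$, and put
\[
Z_\Sigma = N, \quad Z_k = \Big(N_k, \sum_{u \in [K]} N_u\Big), \quad X_k = W_k + N_k, \quad Y_k = \sum_{u \in [K]} X_u = S + \sum_{u \in [K]} N_u.
\]
The rates are $(1, 1, 2, K)$. Given any value of $W$, the vector $X = W + N$ is uniform, which proves (\ref{server}). Given $Z_k$, each of $Y_k$ and $S$ determines the other. One direction is (\ref{corr}), and the other implies (\ref{user}). \qed

\section{Proof of Theorem \ref{thm:drop}}
\subsection{Converse}\label{sec:converse_drop}
The case $\mathcal{U} = [K]$ is a scheme without dropouts, so (\ref{inv}) and the bounds on $R_X$, $R_Y$ and $R_{Z_\Sigma}$ carry over.

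\medskip
\emph{Proof of $R_Z \geq K$:} Condition again on a value taken by $X$. Then $W$ takes all $q^{KL}$ values, and every reply $Y_1^\mathcal{U}$ is a constant by (\ref{down_drop}). Thus $Z_1$ determines $W_1$ by (\ref{inv}), and then $W_1 + W_u$ for each $u \neq 1$, by (\ref{corr_drop}) with $\mathcal{U} = \{1, u\}$. So $Z_1$ determines $W$, and $L_Z \geq KL$. \qed

\subsection{Achievability}\label{sec:ach_drop}
Following Sun, keep $N$, $Z_\Sigma$ and $X$ from Section \ref{sec:ach}, so that (\ref{server}) still holds, and put
\[
Z_k = N, \qquad Y_k^\mathcal{U} = \sum_{u \in \mathcal{U}} X_u = S_\mathcal{U} + \sum_{u \in \mathcal{U}} N_u.
\]
The rates are $(1, 1, K, K)$. Given $Z_k$, each of $Y_k^\mathcal{U}$ and $S_\mathcal{U}$ determines the other, which proves (\ref{corr_drop}) and (\ref{user_drop}). \qed

\section{Discussion}
The proofs are now complete. We close with three comments on their reach.

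\medskip
\textbf{Entropy Bounds:} The theorems concern lengths, but the calculations in \cite{Sun} also bound entropies when $W$ is uniform. Counting loses nothing here. Under each conditioning used for (\ref{chain}), $W_k$ stays uniform, so $X_k$ and $Y_j$ are uniform on $q^L$ values. Under each conditioning used for (\ref{keys}), $(W_k, S)$ and $W$ stay uniform. Since conditioning does not increase entropy on average, we get, in $q$-ary units,
\[
H(X_k) \geq L, \qquad H(Y_j) \geq L, \qquad H(Z_k) \geq 2L, \qquad H(Z_\Sigma) \geq H(Z) \geq KL.
\]
With dropouts, Section \ref{sec:converse_drop} gives $H(Z_k) \geq KL$ in the same way.

\medskip
\textbf{Restricted Dropouts:} Suppose that $\mathcal{U}$ is confined to a family $\mathcal{F}$ with $[K] \in \mathcal{F}$. Sun remarks that the individual key rate then depends on a rank \cite[Section 6]{Sun}, and the same count gives its exact value. Let $r_k$ be the rank over $\mathbb{F}_q$ of the indicator vectors of $\{k\}$ and of the sets $\mathcal{U} \in \mathcal{F}$ containing $k$. With $X$ fixed, $Z_k$ determines $W_k$ and the sums $S_\mathcal{U}$ over these sets, which jointly take $q^{r_k L}$ values. Conversely, in Section \ref{sec:ach_drop}, User $k$ needs only $N_k$ and the corresponding sums $\sum_{u \in \mathcal{U}} N_u$, and some $r_k$ of these determine the rest. So the region is that of Theorem \ref{thm:main} with $R_Z \geq \max_k r_k$ in place of $R_Z \geq 2$.

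\medskip
\textbf{Assumptions Used:} Like the original converse, ours never uses user security. Full support cannot simply be omitted, since constant inputs need neither messages nor keys. The counting also relies on zero error and perfect server security, both of which are part of the model of \cite{Sun}. We make no claim for schemes with small error or small leakage.

\end{document}
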